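# REPLICATION NEEDED FOR TOTAL EFFECTS IN TWO-DIMENSIONAL NEIGHBOR DESIGNS

Claude

*Autonomous unpublished manuscript*

We study exact block designs for total effects under an additive model with uncorrelated errors. Each response is affected by a neighborhood of $m$ plots, and every treatment has a separate effect at every position of the neighborhood. Let $r$ be the average number of plots per treatment. In linear blocks, total effects can be compared only if all the separate effects can be. This fails in the plane. For square neighborhoods we prove that $r$ must be at least of order $m^{2/3}(\log m)^{-1/3}$. We also prove that order $m^{2/3}$ is enough, provided that unequal replication is allowed and the sides of the blocks are at least five times those of the neighborhood. Under these sufficient conditions, the best A-, D- and E-efficiencies all lie between $\exp\{-K(1+m/r)\}$ and $\exp(1-cm/r)$, for absolute positive constants $c$ and $K$. For cubic neighborhoods in $s\ge3$ dimensions, the same law holds with $m/r$ replaced by $(m/r)^{1/(s-1)}$ and constants depending on $s$.

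**1. Introduction.** Spores, insects and spray drift carry the influence of a treatment beyond its own plot, often over several plots and in all directions. A treatment recommended after the trial will be surrounded by itself. The comparisons that matter are therefore between *total effects*, each the sum of the direct effect and all the neighbor effects of one treatment.

Bailey and Druilhet (2004) studied total effects in linear blocks, with neighborhoods of two or three plots. They proved that neighbor-balanced designs are optimal when self neighbors are forbidden, and found that runs of one treatment can do much better when there are many blocks. Ai, Ge and Chan (2007) extended the first result to more distant neighbors. Druilhet and Tinsson (2012), Zheng, Ai and Li (2017) and Kong, Zhang and Zheng (2022) developed the unrestricted theory for immediate left and right neighbors. For two-dimensional blocks, Hedayat, Xu and Zheng (2017) treated direct effects. In a different, nonparametric setting, Leung (2022) obtained rates for comparing two treatments by spatial clusters.

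The optimal design results above rest on the trace criterion of Kiefer (1975), usually with the approximate theory of Kushner (1997). They describe what is possible when replication is plentiful. As Bailey and Druilhet pointed out, it seldom is. We ask how many plots each treatment needs, and what precision the best exact design gives with the plots available.

Two arguments suggest that a neighborhood of $m$ plots requires an average replication $r$ of about $m$. A plot guarded by its own treatment uses up $m$ plots. If instead the neighbor effects are fitted, there are $m$ parameters per treatment. In linear blocks this answer is correct (Proposition 5). In the plane it is wrong by a power of $m$. For square neighborhoods, in blocks at least five times as long and as wide, the threshold is $m^{2/3}$, up to constants and a factor $(\log m)^{1/3}$ (Theorem 6). Thus total effects can be compared using a number of plots which is a vanishing fraction of the number of parameters.

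We also find the price of this saving. For the same blocks, and $r$ above a constant multiple of $m^{2/3}$, the smallest average variance of a comparison is $r^{-1}e^{m/r}$, up to constants in front and in the exponent (Theorem 7). The negative results hold for every design, and all constants are independent of the number of treatments and of the number and size of the blocks. Our constructions use one heavily replicated treatment, as do some optimal designs with low replication in the absence of neighbor effects [Bailey and Cameron (2011)].

The trace cannot detect these phenomena, so other tools are needed. The construction separates patterns that are periodic in different directions by taking differences, as in discrete tomography [Katz (1978)]. The exponent $2/3$ arises from counting lattice directions, as in Jarník (1926). The variance bound counts low frequencies in the spirit of Landau (1967). The bound on replication combines a finite version of the Koszul complex and Nakayama's lemma [see Eisenbud (1995)] with the principle that an integer matrix has few tiny nonzero singular values, used by Lück (1994). Analogous extremal problems for a single polynomial with bounded coefficients occur in Borwein, Erdélyi and Kós (1999) and, in two variables, in Kós, Ligeti and Sziklai (2009).

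**2. The layouts and the model.** There are $t\ge2$ treatments and $b$ blocks. Each block is an array $\mathbb Z_{k_1}\times\cdots\times\mathbb Z_{k_s}$ of $k=k_1\cdots k_s$ plots, circular in every direction. A design $d$ assigns treatment $d(j,x)$ to plot $x$ of block $j$, with no restriction. The neighborhood is the box

$$N=\prod_{i=1}^s\{0,\dots,m_i-1\},\qquad m_1\ge\cdots\ge m_s\ge1,\qquad m=m_1\cdots m_s,$$

and we always assume that $k_i\ge m_i$. The responses are uncorrelated with variance 1, and

$$(\mathcal M)\qquad \mathbb E(Y_{j,x})=\beta_j+\sum_{h\in N}\lambda_{h,\,d(j,x-h)}.$$

The block effects $\beta_j$ and the vectors $\lambda_h\in\mathbb R^t$ are unknown. Translating $N$ only relabels the responses within blocks, so centered neighborhoods are included. The two models of Bailey and Druilhet (2004) have $s=1$ and $m=2,3$. We put

$$n=bk,\qquad r=n/t,\qquad u=t-1,\qquad \mu=mu/n,$$

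so that $m/(2r)\le\mu\le m/r$. Let $H\subset\mathbb R^t$ be the space of contrasts, and let $\Gamma$ be a $t\times u$ matrix whose columns are an orthonormal basis of $H$.

DEFINITION 1. The *total effects* are the entries of $\phi=\sum_{h\in N}\lambda_h$. A design is *connected* if $\Gamma'\phi$ is estimable.

DEFINITION 2. For a connected design, $C_d$ is the inverse of the covariance matrix of the best linear unbiased estimator of $\Gamma'\phi$. The efficiencies

$$\mathrm{Eff}_E(d)\le \mathrm{Eff}_A(d)\le \mathrm{Eff}_D(d)$$

are the minimum, the harmonic mean and the geometric mean of the eigenvalues of $C_d/r$. They are zero if $d$ is not connected.

Thus the average variance of the estimated differences $\phi_a-\phi_{a'}$ is $2/\{r\,\mathrm{Eff}_A(d)\}$. Throughout, $c$ and $K$ denote positive constants which depend only on $s$ and may change from line to line.

EXAMPLE. Suppose that each plot is affected by itself and its eight neighbors, so that $m=9$. Consider the circular block

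$$\begin{bmatrix}A&A&A&A\\0&B&0&0\\0&0&0&0\\0&B&0&0\end{bmatrix},$$

where $0$ is a control, and index the responses by row and column. Treatment $A$ does not reach row 3, and $B$ does not reach column 4. Hence

$$Y_{14}+Y_{24}+Y_{44}-3Y_{34}\qquad\text{and}\qquad\sum_{i=2}^3\sum_{j=1}^3(Y_{ij}-Y_{i4})$$

are unbiased for $\phi_A-\phi_0$ and $\phi_B-\phi_0$. With two new treatments in each block we obtain a connected design with $r<8$, although there are nine parameters per treatment. The same pattern in $6\times6$ blocks gives $r<18$ for $m=25$.

**3. Preliminary tools.** Let $T$ be the $n\times t$ incidence matrix of the design. Let $S_i$ be the shift defined by $(S_iy)(j,x)=y(j,x-\mathbf e_i)$, and write $S^h=S_1^{h_1}\cdots S_s^{h_s}$. Let $Q$ be the orthogonal projection which subtracts block means. It commutes with the shifts.

For a polynomial $\lambda(z)=\sum_h\lambda_hz^h$ in $z=(z_1,\dots,z_s)$ with coefficients in $H$, put

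$$X\lambda=Q\sum_hS^hT\lambda_h.$$

Then $X(z_i\lambda)=S_iX\lambda$. We call $\lambda$ a *relation* if $X\lambda=0$, and we write $\mathbf 1=(1,\dots,1)$.

LEMMA 1. *A design is connected if and only if every relation supported in $N$ vanishes at $z=\mathbf 1$.*

LEMMA 2. *A connected design has $\mu\le2m/m_1$. If $s=1$, it has no nonzero relation supported in $N$.*

PROOF OF LEMMAS 1 AND 2. Estimability means that $\Gamma'\phi=0$ whenever $\mathbb E(Y)=0$. The constant part of each $\lambda_h$ can be absorbed in the block effects, so we may take $\lambda_h\in H$. Since $\phi=\lambda(\mathbf 1)$, Lemma 1 follows.

Let $\mathcal R_j$ be the space of relations which involve only $z_1$ and have degree less than $j$, with $\mathcal R_0=\{0\}$. If $1\le j\le m_1$, then Lemma 1 shows that every $\lambda\in\mathcal R_j$ has the form $(z_1-1)\psi$, and then $(S_1-I)X\psi=0$. The linear map $\lambda\mapsto X\psi$ has kernel $(z_1-1)\mathcal R_{j-1}$. Its values lie in $\ker(S_1-I)$, which has dimension $n/k_1$. Therefore

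$$m_1u-n\le\dim\mathcal R_{m_1}\le m_1n/k_1\le n,$$

which gives $\mu\le2m/m_1$. If $s=1$, then $X\psi$ is constant on blocks and has block means zero. So it vanishes, and $\mathcal R_m=\{0\}$ by induction. $\square$

Over $\mathbb C$, the range of $Q$ has an orthonormal basis of vectors $y_\zeta$ with $S_iy_\zeta=\zeta_iy_\zeta$. The index $\zeta$ runs through the list $\mathcal Z$ of all $\zeta\ne\mathbf 1$ satisfying $\zeta_i^{k_i}=1$ for every $i$, each taken $b$ times.

NOTATION 1. Let $v$ be an integer with $1\le v\le m_s/(2s)$. Put $\ell_i=\lfloor m_i/(2sv)\rfloor$, so that $\ell_i\ge m_i/(4sv)$, and define

$$\xi_i=\ell_i(z_i-1),\qquad B_i=\frac{1+z_i+\cdots+z_i^{\ell_i-1}}{\ell_i},\qquad W=(B_1\cdots B_s)^{sv}.$$

Note that $W(\mathbf 1)=1$. For $\zeta\in\mathcal Z$, put $F(\zeta)=\max_i|\xi_i(\zeta)|>0$.

LEMMA 3. (i) *If $P$ has total degree less than $v$, then $WP$ has degree less than $m_i/2$ in $z_i$.*

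(ii) *On $\mathcal Z$ we have $|W|\le\min(1,2/F)^{sv}$.*

(iii) *For $y>0$, at most $(1+2s)^s(n/m)v^s\max(y,y^s)$ members of $\mathcal Z$ have $F\le y$.*

PROOF. The degree in (i) is at most $sv(\ell_i-1)+v-1<sv\ell_i$. Part (ii) follows from $|B_i|\le1$ and $B_i=(z_i^{\ell_i}-1)/\xi_i$.

A $k_i$th root of unity with argument $2\pi j/k_i$, where $|j|\le k_i/2$, is at distance at least $4|j|/k_i$ from 1. So at most $1+2svyk_i/m_i$ such roots give $|\xi_i|\le y$. As $k_i/m_i\ge1$, the number in (iii) is at most

$$b\Big\{\prod_i(1+2svyk_i/m_i)-1\Big\}\le\frac nm\{(1+2svy)^s-1\}.$$

Expanding the last power gives the result. $\square$

The next lemma, proved in the Appendix, gives a linear polynomial which vanishes at $\mathbf 1$ but is seldom small on $\mathcal Z$.

LEMMA 4. *Let $s\ge2$. There is a complex linear combination $f$ of $\xi_1,\dots,\xi_s$, with no zero on $\mathcal Z$, such that the function $\omega=\min(1,2/F)^s\max(|f|,1/|f|)$ satisfies*

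$$\sum_{\zeta\in\mathcal Z}\log^+\{e\,\omega(\zeta)\}\le K_0\,nv^s/m,$$

*where $K_0$ depends only on $s$.*

**4. Replication and efficiency of designs for total effects.** We state the main results together. The bounds valid for all designs are proved in this section, and the designs are constructed in Section 5.

PROPOSITION 5. *Under model $(\mathcal M)$ with $s=1$, a design is connected if and only if all contrasts in every $\lambda_h$ are estimable. This requires $b(k-1)\ge m(t-1)$. When $m$ divides $k-1$, this inequality is also sufficient for a connected design to exist.*

THEOREM 6. *Consider model $(\mathcal M)$ with $s=2$ and $m\ge2$.*

(i) *Every connected design satisfies*

$$r\ge c\,\max\{m_1,\ m^{2/3}(\log m)^{-1/3}\}.$$

(ii) *If $k_i\ge5m_i$ for $i=1,2$ and $r\ge K\max\{m_1,m^{2/3}\}$, then a connected design exists.*

THEOREM 7. *Consider model $(\mathcal M)$, either with $s=2$, or with $s\ge3$ and $m_1=\cdots=m_s$.*

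(i) *Every design satisfies*

$$\mathrm{Eff}_D(d)\le\exp\{1-c\,(m/r)^{1/(s-1)}\}.$$

(ii) *If $k_i\ge5m_i$ for all $i$ and $r\ge K\max\{m_1,m^{2/3}\}$, then some design satisfies*

$$\mathrm{Eff}_E(d)\ge\exp\big[-K\{1+(m/r)^{1/(s-1)}\}\big].$$

For squares and cubes, $m_1\le m^{1/2}$, so the condition on $r$ is just $r\ge Km^{2/3}$. Because the three efficiencies are ordered, both bounds in Theorem 7 apply to each of them.

PROOF OF PROPOSITION 5. The equivalence follows from Lemma 2. For a connected design, $X$ therefore embeds a space of dimension $mu$ in the range of $Q$, which has dimension $b(k-1)$.

For sufficiency, choose one treatment as a control. In each block put up to $(k-1)/m$ other treatments on the plots $0,m,2m,\dots$, and put the control elsewhere. Plot $k-1$ is affected only by the control. If $a$ is on plot $x$, then the sum of the responses on $x,\dots,x+m-1$, minus $m$ times the response on $k-1$, estimates the difference between the total effects of $a$ and the control. $\square$

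4.1. *An upper bound on efficiency.* We build a triangular matrix whose determinant is a power of $\det C_d$, and then estimate this determinant in the Fourier basis.

PROOF OF THEOREM 7(i). We may assume that $d$ is connected. Write the best linear unbiased estimator of $\Gamma'\phi$ as $C_d^{-1/2}U'Y$. Then $U'U=I_u$. Unbiasedness gives $QU=U$ and $U'S^hT\Gamma=C_d^{1/2}$ for $h\in N$. Hence

$$U'g(S)QT\Gamma=g(\mathbf 1)\,C_d^{1/2}\tag{1}$$

for every complex polynomial $g$ supported in $N$. The squared Frobenius norm of $T\Gamma$ is $n(1-1/t)=ur$. So (1) with $g=1$ gives $\operatorname{tr}(C_d)\le ur$, and therefore $\mathrm{Eff}_D(d)\le1$.

Put

$$c_0=\tfrac12\min\{K_0^{-1},(2s)^{1-s}\},\qquad v=\lfloor(c_0\mu)^{1/(s-1)}\rfloor.$$

As $\mu\ge m/(2r)$, it suffices to prove that $\mathrm{Eff}_D(d)\le e^{-v}$, and we may assume that $v\ge1$. In both cases of the theorem, Lemma 2 gives $\mu\le2m_s^{s-1}$. Thus $v\le m_s/(2s)$ and Notation 1 applies. Take $f$ and $\omega$ from Lemma 4. Then

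$$\sum_\zeta\log^+\{e\,\omega(\zeta)\}\le K_0uv^s/\mu\le uv/2.\tag{2}$$

The operator $f(S)$ is invertible on the range of $Q$. Let $G$ be the $uv\times uv$ matrix with blocks

$$G_{ij}=U'f(S)^{j-i}W(S)QT\Gamma,\qquad0\le i,j<v.$$

For $j\ge i$, the polynomial $f^{j-i}W$ is supported in $N$, by Lemma 3(i). Since $f(\mathbf 1)=0$, equation (1) shows that $G_{ij}=0$ for $j>i$ and $G_{ii}=C_d^{1/2}$. Therefore

$$\det G=(\det C_d)^{v/2}=\{r\,\mathrm{Eff}_D(d)\}^{uv/2}.\tag{3}$$

Expanding in the basis $(y_\zeta)$ gives $G=A_1DA_2$. Column $\zeta$ of $A_1$ and row $\zeta$ of $A_2$ have, respectively, the blocks

$$\frac{f(\zeta)^{-i}\,U'y_\zeta}{\max(1,1/|f(\zeta)|)^v}\quad(0\le i<v),\qquad\qquad\frac{f(\zeta)^{j}\,y_\zeta^*T\Gamma}{\max(1,|f(\zeta)|)^v}\quad(0\le j<v).$$

The matrix $D$ is diagonal with entries $W\max(|f|,1/|f|)^v$ evaluated at $\zeta$. By Lemma 3(ii), these have modulus at most $\omega(\zeta)^v$.

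Parseval's identity gives $\operatorname{tr}(A_1A_1^*)\le uv$ and $\operatorname{tr}(A_2^*A_2)\le uvr$. By the arithmetic–geometric mean inequality, $\det(A_1A_1^*)\le1$ and $\det(A_2^*A_2)\le r^{uv}$. The Cauchy–Binet formula and the Cauchy–Schwarz inequality now give

$$|\det G|\le r^{uv/2}\max_{\mathcal I}\prod_{\zeta\in\mathcal I}\omega(\zeta)^v,$$

where $\mathcal I$ runs over sublists of $\mathcal Z$ of length $uv$. By (2),

$$\prod_{\zeta\in\mathcal I}\omega(\zeta)=e^{-uv}\prod_{\zeta\in\mathcal I}e\,\omega(\zeta)\le e^{-uv/2}.$$

Comparison with (3) yields $\mathrm{Eff}_D(d)\le e^{-v}$. $\square$

4.2. *A lower bound on replication.* Now let $s=2$. We show that a connected design with large $\mu$ has many polynomials which are far from every relation but have extremely small image under $X$. The integrality of $T$ limits how many there can be.

Let $\mathcal R_{ij}$ be the space of relations of degree less than $i$ in $z_1$ and less than $j$ in $z_2$. Let $\mathcal P_v$ be the space of $H$-valued polynomials of total degree less than $v$. It has dimension $uv(v+1)/2$. Write $J\lambda\in\mathcal P_v$ for the Taylor expansion of $\lambda$ at $\mathbf 1$, truncated to total degree less than $v$.

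LEMMA 8. *For a connected design with $s=2$, there are integers $i$ and $j$, with $m_1/2<i\le m_1$ and $m_2/2<j\le m_2$, such that for every $v\ge1$ the codimension of $J\mathcal R_{ij}$ in $\mathcal P_v$ is at least $uv-2nv^2/m$.*

PROOF. Put $x=z_1-1$ and $y=z_2-1$. We first check that

$$x\mathcal R_{i-1,j}\cap y\mathcal R_{i,j-1}=xy\mathcal R_{i-1,j-1}.\tag{4}$$

An element of the left side has the form $xy\psi$, where $\psi$ has degrees less than $i-1$ and $j-1$, and both $x\psi$ and $y\psi$ are relations. Thus $X\psi$ is fixed by both shifts. It is then constant on blocks, and so is zero. The other inclusion is clear.

Put $\rho_{ij}=uij-\dim\mathcal R_{ij}$. This is the rank of $X$ on polynomials with the given bounds on degree, so it is nondecreasing in each index and lies in $[0,n]$. Let $\mathcal G$ be a complement of $x\mathcal R_{i-1,j}+y\mathcal R_{i,j-1}$ in $\mathcal R_{ij}$. By (4),

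$$\dim\mathcal G=u-(\rho_{ij}-\rho_{i-1,j}-\rho_{i,j-1}+\rho_{i-1,j-1}).$$

Sum the expression in parentheses over all pairs $(i,j)$ in the stated range. With $i_0=\lfloor m_1/2\rfloor$ and $j_0=\lfloor m_2/2\rfloor$, the sum is

$$(\rho_{m_1,m_2}-\rho_{i_0,m_2})-(\rho_{m_1,j_0}-\rho_{i_0,j_0})\ge-n.$$

There are at least $m/4$ pairs, so one of them has $\dim\mathcal G\le u+4n/m$. Fix it, and write $\mathcal R=\mathcal R_{ij}$.

Iterating the inclusion $\mathcal R\subset\mathcal G+x\mathcal R+y\mathcal R$ gives

$$\mathcal R\subset\sum_{p+q<v-1}x^py^q\mathcal G+\sum_{p+q=v-1}x^py^q\mathcal R.$$

Every member of $\mathcal R$ vanishes at $\mathbf 1$, by Lemma 1, so $J$ annihilates the second sum. Hence $\dim J\mathcal R\le(u+4n/m)v(v-1)/2$. Subtracting this from $uv(v+1)/2$ completes the proof. $\square$

PROOF OF THEOREM 6(i). Lemma 2 gives $\mu\le2m_2$, and hence $r\ge m_1/4$. Since $r\ge m/(2\mu)$, it remains to prove that

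$$\mu^3\le Km\log m.\tag{5}$$

Put $R=3\cdot4^5e^{17}$ and $v=\lfloor\mu/(106R^2)\rfloor$. If $v=0$, then $\mu$ is bounded and (5) holds. Otherwise $1\le v\le m_2/4$, and Notation 1 applies. Take $\mathcal R=\mathcal R_{ij}$ from Lemma 8.

*Step 1: two norms.* Write $\|\lambda\|$ for the Euclidean norm of the coefficients of a polynomial in the variables $z_1,z_2$. Write $|\lambda|$ for the Euclidean norm of its coefficients in the variables $\xi_1,\xi_2$.

For $h\in N$, the coefficients of $z^h=(1+\xi_1/\ell_1)^{h_1}(1+\xi_2/\ell_2)^{h_2}$ are nonnegative, with sum at most $\exp(m_1/\ell_1+m_2/\ell_2)\le e^{16v}$. Thus, for $\lambda$ supported in $N$,

$$|J\lambda|\le m^{1/2}e^{16v}\|\lambda\|.\tag{6}$$

As a polynomial in $\xi_1$, $B_1-1$ has no constant term and has nonnegative coefficients, with sum $(1+1/\ell_1)^{\ell_1}-2<3/4$. So the absolute values of the coefficients of the power series $1/B_1$ sum to at most 4. The same holds for $1/B_2$, and so the corresponding sum for $1/W$ is at most $4^{4v}$. For $P\in\mathcal P_v$ we have $P=J\{W^{-1}J(WP)\}$, which gives

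$$|P|\le4^{4v}|J(WP)|.\tag{7}$$

In particular, $P\mapsto J(WP)$ is a bijection of $\mathcal P_v$.

*Step 2: approximate relations.* Let $\mathcal V$ consist of the $P\in\mathcal P_v$ such that:

(a) $J(WP)$ is orthogonal to $J\mathcal R$, in the inner product of $|\cdot|$;

(b) every coefficient vector of $P$ is zero at each treatment replicated more than $m$ times;

(c) $y_\zeta^*X(WP)=0$ whenever $F(\zeta)\le R$.

By Lemma 8, condition (a) leaves a space of dimension at least $uv-2nv^2/m$. At most $n/m$ treatments occur in (b), so it imposes at most $nv^2/m$ linear equations. By Lemma 3(iii), condition (c) imposes at most $50R^2nv^2/m$ real equations. Therefore

$$\dim\mathcal V\ge uv(1-53R^2v/\mu)\ge uv/2.$$

Let $P=\sum_\alpha P_\alpha\xi^\alpha$ belong to $\mathcal V$. By (a), $|J(WP)|\le|J(WP-\psi)|$ for all $\psi\in\mathcal R$. So (6) and (7) give

$$|P|\le m^{1/2}(4^4e^{16})^v\operatorname{dist}(WP,\mathcal R),\tag{8}$$

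where distance is measured by $\|\cdot\|$.

On the other hand, $X(WP)=\sum_\alpha(W\xi^\alpha)(S)QTP_\alpha$. By (c), this vector is unchanged by projection onto the frequencies with $F>R$. At those frequencies,

$$|W(\zeta)\xi^\alpha(\zeta)|\le(2/F)^{2v}F^v\le(4/R)^v.$$

By (b), $\|TP_\alpha\|\le m^{1/2}\|P_\alpha\|$. There are at most $v^2$ indices $\alpha$, so

$$\|X(WP)\|\le v\,m^{1/2}(4/R)^v|P|.$$

Using (8), the inequality $\sqrt8\,v\le3^v$ and the value of $R$, we obtain

$$\sqrt8\,\|X(WP)\|\le me^{-v}\operatorname{dist}(WP,\mathcal R).\tag{9}$$

*Step 3: integrality.* Let $M$ be the integer matrix of the map

$$\lambda\mapsto\Big((S_1-I)\sum_hS^hT\lambda_h,\ \ (S_2-I)\sum_hS^hT\lambda_h\Big),$$

defined on $\mathbb R^t$-valued polynomials of degree less than $i$ in $z_1$ and less than $j$ in $z_2$. Its rank is at most $n$. Each row of $(S_1-I)S^hT$ or $(S_2-I)S^hT$ is a difference of two coordinate vectors, so $\operatorname{tr}(M'M)\le4nm$.

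The kernel of $M$ is the orthogonal sum of $\mathcal R$ and the space of polynomials whose coefficients are constant vectors. For $H$-valued $\lambda$ we therefore have $\operatorname{dist}(\lambda,\ker M)=\operatorname{dist}(\lambda,\mathcal R)$. We also have $\|M\lambda\|\le\sqrt8\,\|X\lambda\|$.

By Lemma 3(i), $W\mathcal V$ lies in the domain of $M$. By (8), its projection onto $(\ker M)^\perp$ has dimension at least $uv/2$. By (9), the norm of $M$ on this projected space is at most $me^{-v}$. The minimax principle shows that at least $uv/2$ of the *nonzero* singular values of $M$ are at most $me^{-v}$.

The squares of the other nonzero singular values have product at most $(5m)^n$. To see this, add ones to obtain a list of $n$ numbers, with sum at most $5nm$, and compare its means. The product of all the nonzero eigenvalues of $M'M$ is, up to sign, a coefficient of its characteristic polynomial. It is thus a positive integer, and

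$$1\le m^{2n}e^{-uv^2}(5m)^n.$$

This says that $\mu v^2\le m\log(5m^3)$. Since $v\ge\mu/(212R^2)$, inequality (5) follows. $\square$

**5. Construction of designs with low replication.** Treatment $t$ serves as a control, and the others are called *test treatments*. We cut the blocks into copies of the *cell*

$$\mathcal C=\prod_i[-2m_i,3m_i),$$

and we also use the box $\mathcal B=\prod_i[0,3m_i)$. Here intervals consist of integers. Within a cell, each test treatment is laid out periodically in its own direction. The effects of the treatments overlap, but differences along the other directions isolate any one of them.

5.1. *Several treatments in one cell.* A *cell estimator* is a linear combination of responses on plots $x$ with $x-N\subset\mathcal C$. Its expectation does not depend on the treatments outside the cell.

LEMMA 9. *Let $q\ge2$, and let $\Lambda_1,\dots,\Lambda_q$ be subgroups of $\mathbb Z^s$. Suppose that every coset of each of them meets $\mathcal C$ in at most $w$ points, where $qw^2\le m$. Suppose also that, for each $a$, there are integer vectors $g_1,\dots,g_\nu$ and a linear form $L$ such that:*

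1. *The $g_j$ have nonnegative entries, and their $i$th entries sum to at most $m_i$.*
2. *Every $\Lambda_{a'}$ with $a'\ne a$ contains some $g_j$.*
3. *$L$ vanishes on $\Lambda_a$ but at no $g_j$, and $|L(x)|^\nu\le\kappa\,\nu!\prod_j|L(g_j)|$ for $x\in\mathcal B$.*

*Then $\mathcal C$ can be filled with test treatments $1,\dots,q$ and the control so that each $\phi_a-\phi_t$ has an unbiased cell estimator with variance at most $3^s4^{\nu+1}\kappa^2q^2w^4/m$.*

PROOF. Put $p=\lfloor m/(qw^2)\rfloor$. We choose $p$ cosets of each $\Lambda_a$, all meeting $N$, so that no two of the $pq$ cosets meet inside $\mathcal C$. This can be done one coset at a time. At each stage fewer than $pqw$ plots of $\mathcal C$ are occupied, and each of them rules out at most $w$ points of $N$ as representatives of the next coset. Since $pqw^2\le m$, some point remains.

Let $A_a\subset\mathbb Z^s$ be the union of the chosen cosets of $\Lambda_a$. Put treatment $a$ on $A_a\cap\mathcal C$ and the control on the remaining plots. If $x-N\subset\mathcal C$, then

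$$\mathbb E(Y_x)=\beta+\phi_t+\sum_{a'=1}^q\sum_{h\in N}(\lambda_{h,a'}-\lambda_{h,t})\,1_{A_{a'}}(x-h).\tag{10}$$

Fix $a$, and define

$$\pi(x)=\frac{L(x)^\nu}{p\,\nu!\prod_jL(g_j)},\qquad V(x)=\frac{\pi(x)}{|\mathcal B\cap(x+\Lambda_a)|}\quad(x\in\mathcal B),$$

with $V=0$ outside $\mathcal B$. The function $\pi$ is constant on cosets of $\Lambda_a$. So, for $x\in\mathcal B$, the sum of $V$ over $x+\Lambda_a$ is $\pi(x)$.

Let $\Delta_jV(x)=V(x+g_j)-V(x)$, and put $\eta=\Delta_1\cdots\Delta_\nu V$. By condition 1, $\eta$ is supported in $\prod_i[-m_i,3m_i)$. Hence $\sum_x\eta(x)Y_x$ is a cell estimator. The total sum of $\eta$ is zero. By condition 2, so is its sum over every coset of $\Lambda_{a'}$ with $a'\ne a$.

If $x\in N+N$, then adding any subset of the $g_j$ to $x$ gives a point of $\mathcal B$. The sum of $\eta$ over $x+\Lambda_a$ is therefore $\Delta_1\cdots\Delta_\nu\pi(x)=1/p$. It follows that $\eta$ sums to 1 over $A_a+h$, for every $h\in N$. By (10), the estimator is unbiased for $\phi_a-\phi_t$.

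By condition 3, $|V|\le\kappa/p$. So the variance is

$$\|\eta\|^2\le4^\nu\|V\|^2\le4^\nu3^sm\kappa^2/p^2.$$

Finally, $p\ge m/(2qw^2)$. $\square$

PROPOSITION 10. *Let $N$ be as in Theorem 7. Suppose that $q\ge2$ and $q^3\le cm$, and, if $s=2$, that $q\le m_2$. Then a cell can be filled with $q$ test treatments and the control so that each $\phi_a-\phi_t$ has an unbiased cell estimator with variance at most $m^{-1}\exp(Kq^{1/(s-1)})$.*

The subgroups needed for this are given in the Appendix. Replacing some test treatments by the control leaves the other estimators unbiased, so the cell may also hold fewer than $q$ test treatments.

5.2. *Assembling the cells.*

PROOF OF THEOREMS 6(ii) AND 7(ii). Since $k_i\ge5m_i$, the blocks contain

$$n_0=b\prod_i\lfloor k_i/(5m_i)\rfloor\ge n/(10^sm)$$

disjoint cells. Plots not otherwise used receive the control. We construct unbiased estimators of the $u$ differences $\phi_a-\phi_t$ and bound the largest eigenvalue $\sigma$ of their covariance matrix.

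Suppose first that $n_0\ge u$. Give each test treatment $\lfloor n_0/u\rfloor\ge r/(2\cdot10^sm)$ cells of its own. In each, put it on the plots with $x_1<0$. The mean response on $N-m_1\mathbf e_1$, minus that on $N+m_1\mathbf e_1$, is an unbiased cell estimator with variance $2/m$. Averaging over cells gives uncorrelated estimators, with $\sigma\le4\cdot10^s/r$.

Now suppose that $n_0<u$, and put $q=\lceil u/n_0\rceil$. Then

$$2\le q\le2\cdot10^sm/r.$$

If the constant in the hypothesis on $r$ is large enough, then $r\ge Km^{2/3}$ gives $q^3\le cm$. For $s=2$, likewise, $r\ge Km_1$ gives $q\le m_2$. Put each test treatment in one cell, with at most $q$ in any cell, and apply Proposition 10. The covariance matrix is block diagonal, with blocks of order at most $q$. Bounding each block by its trace gives

$$\sigma\le\frac qm\exp(Kq^{1/(s-1)})\le\frac{2\cdot10^s}{r}\exp(Kq^{1/(s-1)}).$$

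In both cases, $r\sigma\le\exp[K\{1+(m/r)^{1/(s-1)}\}]$. For $\theta\in H$ we have $\theta'\phi=\sum_{a<t}\theta_a(\phi_a-\phi_t)$, so $\theta'\phi$ has a linear unbiased estimator with variance at most $\sigma\|\theta\|^2$. The design is thus connected, and the Gauss–Markov theorem gives $\mathrm{Eff}_E(d)\ge1/(r\sigma)$. $\square$

REMARK. Theorems 6 and 7 do not depend on circularity. Take ordinary rectangular blocks, count all treated plots in $n$, and measure only those whose whole neighborhood lies in the block. These responses are a subset of those of a circular design, so the negative results still hold. The constructions use only cell estimators, so they also remain valid.

REMARK. Enlarging the neighborhood enlarges the model. A planar neighborhood which lies between two squares of comparable sides, such as a disc or a diamond, is therefore covered by applying the negative results to the inner square and the constructions to the outer one.

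REMARK. We have not optimized the constants, and those in the proofs are far from practical values. We do not know whether the factor $(\log m)^{-1/3}$ can be removed from Theorem 6(i), or whether the exponent $2/3$ can be attained with equal replication.

## APPENDIX

PROOF OF LEMMA 4. Take $f=\sum_i\theta_i\xi_i$, where the $\theta_i$ are independent and uniform on the unit circle. Fix $\zeta$, and condition on all the $\theta_i$ except one for which $|\xi_i(\zeta)|=F$. A disc of radius $\varepsilon<1$ cuts from the unit circle an arc of length at most $2\arcsin\varepsilon$. Hence $\mathbb P(|f|<\varepsilon F)\le\varepsilon$ for every $\varepsilon>0$. In particular, $f$ almost surely has no zero on $\mathcal Z$.

Put $\delta=e\min(1,2/F)^s$. Since $|f|\le sF$,

$$\log^+(e\omega)\le\log^+(s\delta F)+\log^+(\delta/|f|).$$

Because $s\ge2$, the first term is bounded and vanishes for $F$ above a constant. For the second,

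$$\mathbb E\log^+(\delta/|f|)\le\int_0^\infty\min(1,\delta e^{-x}/F)\,dx\le\min\{2(\delta/F)^{1/2},\ \delta/F\}.$$

Therefore $\mathbb E\log^+(e\omega)\le K\min(F^{-1/2},F^{-s-1})$.

Group the frequencies according to $2^{j-1}<F\le2^j$, and use Lemma 3(iii). The expectation of the sum in the lemma is at most

$$K\frac{nv^s}m\Big(\sum_{j\le0}2^{j/2}+\sum_{j>0}2^{-j}\Big).$$

Both series converge, so some choice of the $\theta_i$ has the required properties. $\square$

PROOF OF PROPOSITION 10. We use the elementary inequalities, valid for integers $1\le a\le\rho$,

$$(\rho-1)!\ge(\rho/e)^{\rho-1},\qquad\prod_{\substack{1\le a'\le\rho\\a'\ne a}}|a-a'|\ge\frac{(\rho-1)!}{2^{\rho-1}}\ge\Big(\frac\rho{2e}\Big)^{\rho-1}.\tag{11}$$

*The case $s=2$.* Assume that $400q^3\le m$ and $q\le m_2$. Put $G_i=\lfloor m_i/q\rfloor\ge m_i/(2q)$, so that $G_1G_2\ge m/(4q^2)\ge100q$. The number of vectors with coprime entries in $[1,G_1]\times[1,G_2]$ is at least

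$$G_1G_2\Big(1-\sum_{j\ge2}j^{-2}\Big)\ge G_1G_2/3.$$

Rescale the coordinates by dividing them by $G_1$ and $G_2$. Two distinct rescaled vectors have lengths at most $\sqrt2$ and determinant at least $1/(G_1G_2)$ in modulus. So the angle between them is at least $1/(2G_1G_2)$.

Order the vectors by angle, and keep those in positions $j,2j,\dots,qj$, where $j=\lfloor G_1G_2/(3q)\rfloor$. After rescaling, the angle between the $a$th and the $a'$th lies between $|a-a'|/(12q)$ and $\pi/2$. Replace each kept vector by its largest integer multiple in $[1,G_1]\times[1,G_2]$, and call the results $g_1,\dots,g_q$. For each $a$ there is an $i$ such that the $i$th entry of $g_a$ exceeds $G_i/2$. The rescaled lengths thus exceed $1/2$, and

$$|\det(g_a,g_{a'})|\ge G_1G_2\cdot\frac14\cdot\frac2\pi\cdot\frac{|a-a'|}{12q}\ge\frac{m|a-a'|}{320q^3}.$$

Take $\Lambda_a=\mathbb Zg_a$. Some $i$th entry of $g_a$ exceeds $m_i/(4q)$, so we may take $w=20q$, and then $qw^2\le m$. For treatment $a$, use the $\nu=q-1$ vectors $g_{a'}$ with $a'\ne a$, and the form $L(x)=\det(g_a,x)$. Conditions 1 and 2 of Lemma 9 hold.

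On $\mathcal B$ we have $|L|\le3m/q$, while (11) gives

$$\nu!\prod_{a'\ne a}|L(g_{a'})|\ge\Big(\frac qe\cdot\frac m{320q^3}\cdot\frac q{2e}\Big)^\nu=\Big(\frac m{640e^2q}\Big)^\nu.$$

So condition 3 holds with $\kappa=(1920e^2)^\nu$, and Lemma 9 bounds the variance by $e^{Kq}/m$.

*The case $s\ge3$.* Put $\rho=\lceil q^{1/(s-1)}\rceil\ge2$. It is enough to accommodate $q'=\rho^{s-1}$ test treatments. Since $q'\le2^{s-1}q$, a small enough $c$ ensures that

$$(10s)^{2(s-1)}\rho^{3(s-1)}\le m=m_1^s.\tag{12}$$

As $3(s-1)\ge2s$, this implies $s\rho^2\le m_1$. Put $G=\lfloor m_1/(s\rho)\rfloor$ and $\gamma=\lfloor G/\rho\rfloor$. Then $G\ge\rho$, $G\ge m_1/(2s\rho)$ and $\gamma\ge G/(2\rho)$. Define

$$g_{ij}=j\gamma\,\mathbf e_1+G\,\mathbf e_i,\qquad2\le i\le s,\quad1\le j\le\rho.$$

Label the test treatments by $a=(a_2,\dots,a_s)\in\{1,\dots,\rho\}^{s-1}$, and let $\Lambda_a$ be generated by the vectors $g_{i,a_i}$. A point of a coset of $\Lambda_a$ is determined by its last $s-1$ coordinates, each of which lies in a fixed class modulo $G$. So we may take $w=(10s\rho)^{s-1}$, and (12) says that $q'w^2\le m$.

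For treatment $a$, use the $\nu=(s-1)(\rho-1)$ vectors $g_{ij}$ with $j\ne a_i$, and the form

$$L(x)=x_1-\frac\gamma G\sum_{i=2}^sa_ix_i.$$

Conditions 1 and 2 of Lemma 9 hold. Moreover $L(g_{ij})=(j-a_i)\gamma$, and $|L|\le3sm_1$ on $\mathcal B$. By (11),

$$\prod_{i=2}^s\prod_{j\ne a_i}|L(g_{ij})|\ge\Big(\frac{\gamma\rho}{2e}\Big)^\nu\ge\Big(\frac{m_1}{8es\rho}\Big)^\nu.$$

Since $\nu\ge\rho$, we have $\nu!\ge(\rho/e)^\nu$. So condition 3 holds with $\kappa=(24e^2s^2)^\nu$. As $\nu\le s\rho$, Lemma 9 bounds the variance by $e^{K\rho}/m$, and $\rho\le2q^{1/(s-1)}$. $\square$
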